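# Exact Penalty Functions: a Sharp Lower Bound to the Penalty Parameter and its Exact Value under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least parameter for which the Han–Mangasarian penalty function, built from an arbitrary norm, is exact at a local minimizer of a $C^1$ nonlinear program. We show that exactness provides, for each limiting pattern of constraint slacks at nearby feasible points, a Lagrange multiplier whose weighted slack does not exceed the increase of the objective. A constant times the dual norm of this multiplier bounds the penalty parameter from below, and we find the best constant for every norm. Under a local error bound we obtain the exact value of the least parameter, without convexity, second derivatives or uniqueness of the multipliers. For monotonic norms it is a sup-min of dual norms of Lagrange multipliers. For other norms the sign conditions on the multipliers are relaxed. The formula holds for all $C^1$ objectives if and only if the error bound holds. For monotonic norms, under the error bound, we also determine all values that the least parameter takes on objectives with a given gradient.

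**Mathematics Subject Classification:** 49M37, 90C30, 90C46

**Keywords:** Exact penalty function, least penalty parameter, Lagrange multipliers, error bound.

## 1 Introduction

An exact penalty method needs a parameter above a certain threshold, and this threshold is usually estimated by means of Lagrange multipliers. We examine such estimates for the problem

$$\begin{aligned} & \text{minimize} && f(x) \\ & \text{subject to} && h(x) = 0,\quad g(x) \leq 0, \end{aligned} \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_1}$ and $g:\mathbb R^n\to\mathbb R^{m_2}$ are of class $C^1$ and $m=m_1+m_2\ge1$. Each norm on $\mathbb R^m$ gives a penalty function of the class of Han and Mangasarian [11],

$$P(x,\rho)=f(x)+\rho\,\varphi(x),\qquad \varphi(x)=\|h(x),g^+(x)\|. \tag{2}$$

Here $\|u,v\|$ is the norm of the pair $(u,v)$ and $v^+$ is the componentwise positive part of $v$. The dual norm is written $\|\cdot\|'$. At a local minimizer $x^*$ of (1), the *least penalty parameter* is

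$$\rho^*=\inf\{\rho\ge0 \mid x^* \text{ is a local minimizer of } P(\cdot,\rho)\}.$$

The function $P$ is exact at $x^*$ when $\rho^*<\infty$.

Janesch [14, Theorem 3.3] proved that if $x^*$ is a local minimizer of $P(\cdot,\bar\rho)$, then some Lagrange multiplier $(\lambda^*,\mu^*)$ satisfies

$$\bar\rho\ge\frac ab\,\|\lambda^*,\mu^*\|',\qquad\text{where } a\|\cdot\|_1\le\|\cdot\|\le b\|\cdot\|_1 . \tag{3}$$

For monotonic norms the factor $a/b$ can be dropped, by the first-order theory of distance penalties; see Burke [5]. For these norms, then, $\rho^*\ge L$, where $L$ is the least dual norm of a multiplier. Equality holds for convex problems; see Bertsekas [2], and [3] for the sensitivity properties of the multiplier of least norm. For nonconvex problems the inequality can be strict.

With $C^2$ data more is known. Second-order necessary conditions for $P$ give further lower bounds [4, 13]. Charalambous [6] and Han and Mangasarian [11] bound $\rho^*$ from above by the dual norm of a multiplier that satisfies a second-order sufficient condition. Without second derivatives, a local error bound gives an upper estimate, namely its constant times a Lipschitz constant of $f$; see [7, 8, 13] and, recently, [1]. The exact expressions that we know in this generality do not involve Lagrange multipliers. They use the decrease of $f$ at infeasible points [8, Theorem 2.3] or, for global exactness, the value function of the perturbed problem [10].

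Our aim is to compute $\rho^*$ from the multipliers at $x^*$ and the values of $f$ and $g$ at feasible points. We impose on the multipliers a limiting form of the inequality

$$-\mu^Tg(p)\le f(p)-f(x^*),\qquad p \text{ feasible},\ p\to x^*,$$

which for $p=x^*$ is ordinary complementarity. The multiplier may depend on the way in which $p$ approaches $x^*$. The idea of letting the multiplier vary with the test point goes back to Levitin, Milyutin and Osmolovskii [15] and to Ioffe [13], who characterize local minima by maxima of Lagrangians over approximate multipliers. To our knowledge, the formulas for $\rho^*$ obtained below are new.

Section 2 introduces slack pairs, and Theorem 2.3 relates them to local solutions of the penalized problem. Our main result is Theorem 3.2, in Section 3. Under the hypotheses of [14], it adds the above inequality to (3) and replaces $a/b$ by a constant $1/\kappa\ge a/b$. Under a local error bound it gives the exact value of $\rho^*$ for every norm. Theorem 3.3 shows that the constant is best possible for each norm, and that the formula needs the error bound if it is to hold for all $C^1$ objectives. In Section 4, again under the error bound, Theorem 4.1 bounds $\rho^*$ from above by finitely many multipliers. For monotonic norms it also finds the full range of $\rho^*$ over objectives with a given gradient.

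## 2 Local solutions and slack pairs

We first fix the notation. The feasible set of (1) is $\mathcal F$, and $\operatorname{dist}(x,\mathcal F)$ is the Euclidean distance to it. We put $J(x)=\{j\mid g_j(x)=0\}$. Throughout, $x^*$ is a local minimizer of (1), and $J_h$, $J_g$ are the Jacobian matrices of $h$, $g$ at $x^*$. The set $\Lambda$ of Lagrange multipliers consists of the pairs $(\lambda,\mu)$ such that

$$\nabla f(x^*)+J_h^T\lambda+J_g^T\mu=0, \tag{4}$$

$\mu\ge0$, and $\mu_j=0$ for $j\notin J(x^*)$. A minimum over the empty set is $+\infty$, and

$$L=\min\{\|\lambda,\mu\|'\mid(\lambda,\mu)\in\Lambda\}.$$

The *local error bound* at $x^*$ is the following condition.

**(EB)** There is $\gamma>0$ such that $\operatorname{dist}(x,\mathcal F)\le\gamma\varphi(x)$ for all $x$ near $x^*$.

Its validity does not depend on the norm. It is well known to hold for affine constraints and under the Mangasarian–Fromovitz constraint qualification. We assume it only where we say so.

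**Definition 2.1.** A pair $(\alpha,s)\in[0,\infty)\times[0,\infty]^{m_2}$ is a *slack pair* if there are $p^k\in\mathcal F$ and $t_k>0$, with $p^k\to x^*$ and $t_k\to0$, such that

$$\frac{f(p^k)-f(x^*)}{t_k}\to\alpha,\qquad \frac{-g_j(p^k)}{t_k}\to s_j\quad(j=1,\dots,m_2).$$

We write $\mathcal S$ for the set of slack pairs and put $J_s=\{j\mid s_j<\infty\}$. With the convention $0\cdot\infty=0$, we define

$$\Lambda(\alpha,s)=\{(\lambda,\mu)\in\Lambda\mid\mu^Ts\le\alpha\}.$$

Note that $J_s\subseteq J(x^*)$, and that multipliers in $\Lambda(\alpha,s)$ have $\mu_j=0$ for $j\notin J_s$. The constant sequence $p^k=x^*$ gives a slack pair with $\Lambda(\alpha,s)=\Lambda$.

For $(\alpha,s)\in\mathcal S$, $\rho\ge0$ and $d\in\mathbb R^n$, with $(-\infty)^+=0$, let

$$\Phi(\alpha,s,\rho;d)=\alpha+\nabla f(x^*)^Td+\rho\,\|J_hd,(J_gd-s)^+\|.$$

For the constant sequence, this is the directional derivative of $P(\cdot,\rho)$ at $x^*$.

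**Proposition 2.2.** *Let $p^k$ and $t_k$ generate the slack pair $(\alpha,s)$, and let $d^k\to d$. Then*

$$\frac{P(p^k+t_kd^k,\rho)-f(x^*)}{t_k}\to\Phi(\alpha,s,\rho;d).$$

*Proof.* Put $x^k=p^k+t_kd^k$. For any $C^1$ function $\psi$, the mean value theorem gives $(\psi(x^k)-\psi(p^k))/t_k\to\nabla\psi(x^*)^Td$. As $h(p^k)=0$, we get

$$\frac{f(x^k)-f(x^*)}{t_k}\to\alpha+\nabla f(x^*)^Td,\qquad \frac{h(x^k)}{t_k}\to J_hd,\qquad \frac{g^+(x^k)}{t_k}\to(J_gd-s)^+.$$

The claim follows because the norm is homogeneous and continuous. $\square$

**Theorem 2.3.** *For any norm and any $\rho\ge0$, the following statements are equivalent.*

(i) *For every $\varepsilon>0$, $x^*$ is a local minimizer of $P(x,\rho)+\varepsilon\operatorname{dist}(x,\mathcal F)$.*

(ii) *$\Phi(\alpha,s,\rho;d)\ge0$ for all $(\alpha,s)\in\mathcal S$ and $d\in\mathbb R^n$.*

*Proof.* Assume (i), and let $p^k,t_k$ generate $(\alpha,s)$. Since $\operatorname{dist}(p^k+t_kd,\mathcal F)\le t_k\|d\|_2$, Proposition 2.2 gives $\Phi(\alpha,s,\rho;d)+\varepsilon\|d\|_2\ge0$. Letting $\varepsilon\to0$, we obtain (ii).

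Suppose now that (i) fails. There are $\varepsilon>0$ and $x^k\to x^*$ such that

$$P(x^k,\rho)+\varepsilon t_k<f(x^*),\qquad t_k=\operatorname{dist}(x^k,\mathcal F). \tag{5}$$

Then $f(x^k)<f(x^*)$, so $x^k\notin\mathcal F$ and $t_k>0$ for large $k$. Let $p^k$ be a point of $\mathcal F$ nearest to $x^k$, and put $d^k=(x^k-p^k)/t_k$. We have $t_k\to0$, $p^k\to x^*$ and $\|d^k\|_2=1$. If $\ell$ is a Lipschitz constant of $f$ near $x^*$, then for large $k$

$$0\le f(p^k)-f(x^*)\le f(p^k)-f(x^k)\le\ell t_k .$$

The set $[0,\ell]\times[0,\infty]^{m_2}$ is compact. Hence, along a subsequence, $p^k$ and $t_k$ generate a slack pair $(\alpha,s)$, and $d^k$ converges to some $d$. From (5) and Proposition 2.2 we get $\Phi(\alpha,s,\rho;d)\le-\varepsilon$, so (ii) fails. $\square$

We shall also use the following form of Clarke's penalization principle.

**Proposition 2.4** ([7, Proposition 2.4.3]; see also [8, Section 2.3]). *Let $p$ be a local minimizer of a function $\psi$ on $\mathcal F$. Suppose that, near $p$, $\psi$ is Lipschitz with constant $\ell$ and $\operatorname{dist}(\cdot,\mathcal F)\le\gamma\varphi$. Then $p$ is a local minimizer of $\psi+\ell\gamma\varphi$.*

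*Proof.* Let $x$ be near $p$, and let $q$ be a nearest feasible point to $x$. Then $q$ is near $p$, and $\psi(p)\le\psi(q)\le\psi(x)+\ell\gamma\varphi(x)$. $\square$

A norm is *monotonic* if $|y_i|\le|z_i|$ for all $i$ implies $\|y\|\le\|z\|$. For an arbitrary norm we define

$$\kappa=\max\{\|u,v\| \mid u\in\mathbb R^{m_1},\ v,w\in\mathbb R^{m_2},\ \|u,w\|=1,\ 0\le v\le w^+\}. \tag{6}$$

The maximum is taken over a nonempty compact set. By homogeneity, $\|u,v\|\le\kappa\|u,w\|$ whenever $0\le v\le w^+$.

**Proposition 2.5.** *If $a,b>0$ are as in (3), then $1\le\kappa\le b/a$. If the norm is monotonic, or if $m_2=0$, then $\kappa=1$.*

*Proof.* The choice $v=w\ge0$ gives $\kappa\ge1$. In (6) we have $|v_j|\le|w_j|$ for all $j$, which proves the last assertion. It also gives $\|u,v\|\le b\|u,v\|_1\le b\|u,w\|_1\le b/a$. $\square$

**Example 2.6.** For the $p$-norm, $\kappa=1$, while the best ratio $a/b$ is $m^{1/p-1}$. On the other hand, let $m_1=0$, $m_2=2$ and $\|w\|^2=w_1^2-2\theta w_1w_2+w_2^2$, with $0<\theta<1$. Comparing $v=(1,0)$ with $w=(1,\theta)$, we find $\kappa\ge(1-\theta^2)^{-1/2}$. Thus $\kappa$ can be arbitrarily large.

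Multipliers will be produced by a standard variant of Farkas' lemma.

**Proposition 2.7.** *Let $c_0,\dots,c_r$ be linear forms on $\mathbb R^N$, let $H:\mathbb R^N\to\mathbb R^m$ be linear, and let $\rho\ge0$. Suppose that $c_0(\xi)+\rho\|H\xi\|\ge0$ whenever $c_1(\xi),\dots,c_r(\xi)\le0$. Then there are $\omega\in\mathbb R^m$ with $\|\omega\|'\le\rho$, and $\beta_1,\dots,\beta_r\ge0$, such that*

$$c_0(\xi)+\omega^TH\xi+\sum_{i=1}^r\beta_ic_i(\xi)=0\quad\text{for all }\xi\in\mathbb R^N.$$

*Proof.* As $\omega$ and $\beta$ vary, the linear forms on the left make up the sum of a compact convex set and a finitely generated cone. This sum is closed and convex. If it does not contain zero, strict separation gives a point $\xi$ at which all these forms are negative. Letting $\beta_i\to\infty$ shows that $c_i(\xi)\le0$ for $i\geq1$. Taking $\beta=0$ and maximizing over $\omega$, we find $c_0(\xi)+\rho\|H\xi\|<0$, contrary to the hypothesis. $\square$

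## 3 A lower bound and the exact value of the penalty parameter

Our lower bound is expressed through the number

$$M=\sup_{(\alpha,s)\in\mathcal S}\ \min\{\|\lambda,\mu\|' \mid (\lambda,\mu)\in\Lambda,\ \mu^Ts\le\alpha\}. \tag{7}$$

Clearly $M\ge L$.

To obtain an equality also when $\kappa>1$, we relax the sign conditions. Let $(\alpha,s)\in\mathcal S$ and $B\subseteq J_s$; the set $B$ stands for the violated inequalities. We denote by $\Gamma(\alpha,s,B)$ the set of $(\lambda,\nu)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$ for which some $\mu\in\mathbb R^{m_2}$ satisfies (4) and

$$\sum_{j\in J_s}\mu_js_j\le\alpha,\qquad \mu_j\le\nu_j\ \ (j\in B),\qquad \mu_j\ge0\ \ (j\in J_s\setminus B),\qquad \mu_j=0\ \ (j\notin J_s). \tag{8}$$

We put

$$\widehat M=\sup_{(\alpha,s)\in\mathcal S}\ \max_{B\subseteq J_s}\ \min\{\|\lambda,\nu\|'\mid(\lambda,\nu)\in\Gamma(\alpha,s,B)\}. \tag{9}$$

The minima in (7) and (9) are taken over polyhedra, so they are attained when finite. Both $M$ and $\widehat M$ depend on $f$ only through $\nabla f(x^*)$ and the values of $f$ on $\mathcal F$.

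**Proposition 3.1.** *Fix $(\alpha,s)\in\mathcal S$ and $\rho\ge0$, and consider the following statements.*

(a) *$\Phi(\alpha,s,\rho;d)\ge0$ for all $d\in\mathbb R^n$.*

(b) *For each $B\subseteq J_s$ there is $(\lambda,\nu)\in\Gamma(\alpha,s,B)$ with $\|\lambda,\nu\|'\le\rho$.*

(c) *There is $(\lambda,\mu)\in\Lambda(\alpha,s)$ with $\|\lambda,\mu\|'\le\kappa\rho$.*

*Then (a) and (b) are equivalent, and they imply (c).*

*Proof.* Define a linear map $(d,\tau)\mapsto v\in\mathbb R^{m_2}$ by

$$v_j=\nabla g_j(x^*)^Td-\tau s_j\ \ (j\in J_s),\qquad v_j=0\ \ (j\notin J_s).$$

Statement (a) is equivalent to

$$\tau\alpha+\nabla f(x^*)^Td+\rho\|J_hd,v^+\|\ge0\quad\text{for all }d\in\mathbb R^n,\ \tau\ge0. \tag{10}$$

Indeed, for $\tau>0$ the left side is $\tau\Phi(\alpha,s,\rho;d/\tau)$, and the case $\tau=0$ follows by continuity.

*(a) implies (b).* Given $B$, consider the cone of pairs $(d,\tau)$ with $\tau\ge0$, $v_j\ge0$ for $j\in B$, and $v_j\le0$ for $j\in J_s\setminus B$. On this cone $v^+$ agrees with the linear map whose components are $v_j$ for $j\in B$ and zero elsewhere. By (10) and Proposition 2.7, there are $(\lambda,\nu)$ with $\|\lambda,\nu\|'\le\rho$, and nonnegative numbers $\beta_0$, $\beta_j$, such that for all $(d,\tau)$

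$$\tau\alpha+\nabla f(x^*)^Td+\lambda^TJ_hd+\sum_{j\in B}(\nu_j-\beta_j)v_j+\sum_{j\in J_s\setminus B}\beta_jv_j-\beta_0\tau=0 .$$

Set $\mu_j=\nu_j-\beta_j$ on $B$, $\mu_j=\beta_j$ on $J_s\setminus B$, and $\mu_j=0$ elsewhere. The coefficient of $d$ gives (4). The coefficient of $\tau$ gives $\alpha-\sum_{j\in J_s}\mu_js_j=\beta_0\ge0$. Hence (8) holds.

*(b) implies (a).* Given $d$, take $\tau=1$ and $B=\{j\in J_s\mid v_j>0\}$. Let $\lambda,\nu,\mu$ be provided by (b). From (4) and (8),

$$\begin{aligned}\alpha+\nabla f(x^*)^Td&=\alpha-\sum_{j\in J_s}\mu_js_j-\lambda^TJ_hd-\sum_{j\in J_s}\mu_jv_j\\ &\ge-\lambda^TJ_hd-\nu^Tv^+\ \ge\ -\rho\|J_hd,v^+\|.\end{aligned}$$

*(a) implies (c).* Consider the cone of triples $(d,\tau,w)$, $w\in\mathbb R^{m_2}$, with $\tau\ge0$ and $v_j\le w_j$ for $j\in J_s$. On this cone $0\le v^+\le w^+$, so (6) and (10) give

$$\tau\alpha+\nabla f(x^*)^Td+\kappa\rho\|J_hd,w\|\ge0 .$$

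By Proposition 2.7, there are $(\lambda,\mu)$ with $\|\lambda,\mu\|'\le\kappa\rho$, and nonnegative numbers $\beta_0$, $\beta_j$, such that for all $(d,\tau,w)$

$$\tau\alpha+\nabla f(x^*)^Td+\lambda^TJ_hd+\mu^Tw+\sum_{j\in J_s}\beta_j(v_j-w_j)-\beta_0\tau=0 .$$

The coefficient of $w$ shows that $\mu_j=\beta_j\ge0$ on $J_s$ and $\mu_j=0$ elsewhere. The coefficient of $d$ then gives (4), and that of $\tau$ gives $\mu^Ts\le\alpha$. Since $J_s\subseteq J(x^*)$, we conclude that $(\lambda,\mu)\in\Lambda(\alpha,s)$. $\square$

We can now prove the main result. It requires the data to be $C^1$ only near $x^*$.

**Theorem 3.2.** *Let $x^*$ be a local minimizer of problem (1), let $P$ be the penalty function (2) of an arbitrary norm, and let $\kappa$ be given by (6).*

(i) *If $x^*$ is a local minimizer of $P(\cdot,\bar\rho)$, then for every slack pair $(\alpha,s)$ there is a Lagrange multiplier $(\lambda^*,\mu^*)\in\Lambda$ such that*

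$$(\mu^*)^Ts\le\alpha\qquad\text{and}\qquad\bar\rho\ge\frac1\kappa\,\|\lambda^*,\mu^*\|'.$$

(ii) *A number $\rho\geq 0$ satisfies $\rho\ge\widehat M$ if and only if, for every $\varepsilon>0$, $x^*$ is a local minimizer of $P(x,\rho)+\varepsilon\operatorname{dist}(x,\mathcal F)$. Moreover,*

$$\rho^*\ge\widehat M\qquad\text{and}\qquad M/\kappa\le\widehat M\le M .$$

(iii) *If (EB) holds, then $\rho^*=\widehat M<\infty$. If in addition $\kappa=1$, in particular if the norm is monotonic, then*

$$\rho^*=\sup_{(\alpha,s)\in\mathcal S}\ \min\{\|\lambda,\mu\|' \mid (\lambda,\mu)\in\Lambda,\ \mu^Ts\le\alpha\}. \tag{11}$$

*Proof.* Under the hypothesis of (i), statement (i) of Theorem 2.3 holds with $\rho=\bar\rho$. So statement (a) of Proposition 3.1 holds for every slack pair, and statement (c) is the required conclusion.

The equivalence in (ii) follows from Theorem 2.3 and the equivalence of (a) and (b). It shows that $\rho\ge\widehat M$ whenever $x^*$ is a local minimizer of $P(\cdot,\rho)$. Hence $\rho^*\ge\widehat M$. Taking $\nu=\mu$ in (8), we see that $\Lambda(\alpha,s)\subseteq\Gamma(\alpha,s,B)$, and so $\widehat M\le M$. If $\widehat M$ is finite, the implication from (b) to (c), with $\rho=\widehat M$, gives $M\le\kappa\widehat M$. If $\widehat M$ is infinite, this inequality is trivial.

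Assume (EB). By Proposition 2.4, $\rho^*<\infty$, and so $\widehat M<\infty$. Let $\varepsilon>0$. By (EB) and (ii), for $x$ near $x^*$,

$$P(x,\widehat M+\varepsilon\gamma)\ge P(x,\widehat M)+\varepsilon\operatorname{dist}(x,\mathcal F)\ge f(x^*).$$

Thus $\rho^*\le\widehat M+\varepsilon\gamma$ for all $\varepsilon>0$, and $\rho^*=\widehat M$. If $\kappa=1$, then $\widehat M=M$ by (ii), which proves (11). $\square$

As $1/\kappa\ge a/b$, part (i) for the constant sequence $p^k=x^*$ already contains (3). For that sequence and a monotonic norm, it is the classical bound $\rho^*\ge L$. The other slack pairs are what turns the bound into an equality. The next theorem shows that Theorem 3.2 is optimal in three respects.

**Theorem 3.3.** *Fix any norm on $\mathbb R^{m_1+m_2}$.*

(i) *There is a linear program in one variable with $L=M=1$ and $\rho^*=1/\kappa$. Hence the constant $1/\kappa$ cannot be increased for any norm.*

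(ii) *Suppose that $x^*$ is a strict local minimizer of (1) and that $\widehat M<\infty$. Then there is a $C^1$ objective that agrees with $f$ on $\mathcal F$, together with its gradient, and whose least penalty parameter at $x^*$ is $\widehat M$.*

(iii) *Suppose that the constraints fail (EB) at a feasible point $x^*$, and let $r\in(0,\infty]$. Then there is a $C^1$ objective that vanishes on $\mathcal F$, together with its gradient, and for which $M=\widehat M=0$ and $\rho^*=r$.*

*Proof.* (i) Let $u,v,w$ attain the maximum in (6). For $x\in\mathbb R$ take $f(x)=-x$ and $h(x)=xu$. Take $g_j(x)=xv_j$ if $v_j>0$, and $g_j(x)=-1$ if $v_j=0$. Then $P(x,\rho)=(\kappa\rho-1)x$ for $x\ge0$, and $P(x,\rho)\ge0$ for $x\le0$. So $x^*=0$ solves (1) and $\rho^*=1/\kappa$.

Every multiplier has $\mu_j=0$ when $v_j=0$, and $v_j\le w_j$ when $v_j>0$. By (4),

$$1=\lambda^Tu+\mu^Tv\le\lambda^Tu+\mu^Tw\le\|\lambda,\mu\|'.$$

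Together with Theorem 3.2, this gives $1\le L\le M\le\kappa\rho^*=1$.

(ii) We may assume $\mathcal F\ne\mathbb R^n$, since otherwise $\rho^*=\widehat M=0$. Choose a closed ball $D$ centered at $x^*$ such that $f(p)>f(x^*)$ for all $p\in D\cap\mathcal F$, $p\ne x^*$. Let $e(x)=(f(x^*)-P(x,\widehat M))^+$ on $D$, and $e=0$ outside $D$. The function $e$ is bounded and vanishes near each feasible $p\ne x^*$. By Theorem 3.2(ii), for each $\varepsilon>0$ we have $e\le\varepsilon\operatorname{dist}(\cdot,\mathcal F)$ near $x^*$.

We use Whitney's partition of unity [16, Chapter VI, §1]. It is a smooth locally finite partition of unity $\{\chi_i\}$ on $\mathbb R^n\setminus\mathcal F$, with compact supports $K_i\subset\mathbb R^n\setminus\mathcal F$. For some constant $C$, each point belongs to at most $C$ of the supports, and for $x\in K_i$

$$\operatorname{diam}K_i\le C\operatorname{dist}(x,\mathcal F),\qquad\|\nabla\chi_i(x)\|_2\le C/\operatorname{dist}(x,\mathcal F).$$

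Put $q=\sum_i(\sup_{K_i}e)\chi_i$ outside $\mathcal F$, and $q=0$ on $\mathcal F$. Then $q\ge e$, and $q$ is smooth outside $\mathcal F$.

If $x,y\in K_i$ and $p\in\mathcal F$, then $\|y-p\|_2\le(1+C)\|x-p\|_2$, and so $\operatorname{dist}(y,\mathcal F)\le(1+C)\operatorname{dist}(x,\mathcal F)$. It follows that $q$ vanishes near each feasible $p\ne x^*$. It also follows that, given $\varepsilon>0$, all infeasible $x$ near $x^*$ satisfy

$$q(x)\le(1+C)\varepsilon\operatorname{dist}(x,\mathcal F),\qquad\|\nabla q(x)\|_2\le C^2(1+C)\varepsilon .$$

Hence $q\in C^1$, and both $q$ and $\nabla q$ vanish on $\mathcal F$. The objective $f+q$ therefore has the same number $\widehat M$ as $f$. Since $P(x,\widehat M)+q(x)\ge f(x^*)$ on $D$, its least penalty parameter is at most $\widehat M$. Equality follows from Theorem 3.2(ii).

(iii) There are infeasible points $z^k\to x^*$ with $\varphi(z^k)=\varepsilon_k^2\delta_k$, where $\delta_k=\operatorname{dist}(z^k,\mathcal F)$, $0<\varepsilon_k<1/4$ and $\varepsilon_k\to0$. As in Ekeland's principle [9], let $x^k$ minimize $\varphi(x)+\varepsilon_k\|x-z^k\|_2$ over $\mathbb R^n$, and put $r_k=\varphi(x^k)/\varepsilon_k$. Comparison with $x=z^k$ gives $\|x^k-z^k\|_2+r_k\le\varepsilon_k\delta_k$. Thus $\operatorname{dist}(\cdot,\mathcal F)\ge\delta_k/2$ on the closed ball $D_k$ of center $x^k$ and radius $r_k$. In particular $r_k>0$. The minimality of $x^k$ and the triangle inequality give

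$$\varphi(x)\ge\varphi(x^k)\bigl(1-\|x-x^k\|_2/r_k\bigr)^+\quad\text{for all }x. \tag{12}$$

The balls $D_k$ tend to $x^*$ and do not contain it. Passing to a subsequence, we may assume that they are disjoint. Choose a $C^1$ function $\eta$ with $\eta(0)=1/2$ and $0\le\eta(\xi)\le(1-\|\xi\|_2)^+$, and set

$$f(x)=-\sum_k\theta_k\,\varphi(x^k)\,\eta\Bigl(\frac{x-x^k}{r_k}\Bigr),$$

where either $\theta_k=1$ for all $k$, or $\theta_k=\varepsilon_k^{-1/2}$ for all $k$. On $D_k$ we have

$$|f(x)|\le2\theta_k\varepsilon_k^2\|x-x^*\|_2,\qquad\|\nabla f(x)\|_2\le\theta_k\varepsilon_k\max\|\nabla\eta\|_2 .$$

In both cases $\theta_k\varepsilon_k\to0$. Hence $f\in C^1$, and both $f$ and $\nabla f$ vanish on $\mathcal F$. The zero multiplier belongs to every $\Lambda(\alpha,s)$, so $M=\widehat M=0$.

Finally, $P(x^k,\rho)=(\rho-\theta_k/2)\varphi(x^k)$. For $\theta_k=\varepsilon_k^{-1/2}$ this gives $\rho^*=\infty$. For $\theta_k=1$ it gives $\rho^*\ge1/2$, while (12) gives $\rho^*\le1$. Multiplying this last objective by a positive constant produces any finite $r>0$. $\square$

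By (ii), at a strict local minimizer with $\widehat M<\infty$, no lower bound that uses only the constraints and the values of $f$ and $\nabla f$ on $\mathcal F$ can exceed $\widehat M$. By (iii), the identity $\rho^*=\widehat M$ holds for all $C^1$ objectives locally minimized at $x^*$ exactly when (EB) holds. This remains true if we admit only objectives for which $P$ is exact.

When (EB) fails, information from outside $\mathcal F$, such as second derivatives, can give a larger bound. For instance, with $f(x)=-x_1x_2$, the single constraint $x_1x_2=0$ and $\varphi(x)=|x_1x_2|$, we have $M=0$ and $\rho^*=1$ at the origin. Conversely, formula (11) can detect what derivatives at $x^*$ cannot.

**Example 3.4.** Let $\psi(t)=e^{-1/t^2}$ for $t\neq0$, $\psi(0)=0$, and $0<c<1$. Consider

$$\text{minimize } x_2+c\,\psi(x_1)\quad\text{subject to}\quad -x_2\le0,\quad -x_2-\psi(x_1)\le0 .$$

The origin is a strict minimizer and satisfies the Mangasarian–Fromovitz condition. We have $\Lambda=\{\mu\ge0\mid\mu_1+\mu_2=1\}$. The slack pairs are $\alpha=e_1+ce_2$, $s=(e_1,e_1+e_2)$, with arbitrary $e_1,e_2\in[0,\infty)$; here $e_1$ and $e_2$ are the limits of $p^k_2/t_k$ and $\psi(p^k_1)/t_k$. The inequality $\mu^Ts\le\alpha$ becomes $(\mu_2-c)e_2\le0$. For every monotonic norm, (11) therefore gives

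$$\rho^*=\min\{\|\mu\|'\mid\mu\in\Lambda,\ \mu_2\le c\}.$$

For the $1$-norm, $\rho^*=\max\{1/2,\,1-c\}$, whereas $L=1/2$. The derivatives of all orders of the data at the origin are independent of $c$, so no valid lower bound computed from them alone exceeds $1/2$.

## 4 An upper bound to the penalty parameter

The set $\Lambda$ depends on the objective only through $\nabla f(x^*)$. We now ask which values of $\rho^*$ are compatible with given constraints and a given gradient.

Let $\mathcal I$ be the family of index sets $I$ for which there are feasible points $p^k\to x^*$ with $J(p^k)=I$ for all $k$. Families of this kind were used by Henrion and Outrata [12] in the study of calmness. Every $I\in\mathcal I$ is contained in $J(x^*)$, and $J(x^*)\in\mathcal I$. Put

$$\Lambda_I=\{(\lambda,\mu)\in\Lambda\mid\mu_j=0\text{ for }j\notin I\}.$$

When $\Lambda_I\ne\emptyset$, let $(\lambda^I,\mu^I)$ be an element of least dual norm in $\Lambda_I$. When $\Lambda\ne\emptyset$, define

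$$U=\max\{\|\lambda^I,\mu^I\|'\mid I\in\mathcal I,\ \Lambda_I\ne\emptyset\}.$$

Then $L\le U<\infty$, even if $\Lambda$ is unbounded. By Theorem 3.2, (EB) implies $\Lambda\neq\emptyset$.

**Theorem 4.1.** *Let $x^*$ be a local minimizer of problem (1) with $\Lambda\ne\emptyset$.*

(i) *If (EB) holds, then $\rho^*\le U$, for any norm.*

(ii) *If $\kappa=1$ and $r\in[L,U]$, there is $(\bar\lambda,\bar\mu)\in\Lambda$ such that the objective $\tilde f=-\bar\lambda^Th-\bar\mu^Tg$ is minimized over $\mathcal F$ at $x^*$, satisfies $\nabla\tilde f(x^*)=\nabla f(x^*)$, and has least penalty parameter $r$.*

*Consequently, if (EB) holds and $\kappa=1$, the least penalty parameters of the $C^1$ objectives that have $x^*$ as a local minimizer on $\mathcal F$, with gradient $\nabla f(x^*)$, form exactly the interval $[L,U]$.*

*Proof.* (i) For $I\in\mathcal I$, the cone

$$C_I=\{J_h^T\lambda+J_g^T\mu\mid\lambda\in\mathbb R^{m_1},\ \mu\ge0,\ \mu_j=0\text{ for }j\notin I\}$$

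is closed. It contains $-\nabla f(x^*)$ if and only if $\Lambda_I\ne\emptyset$. As $\mathcal I$ is finite, we can fix $\varepsilon>0$ such that, for all $I\in\mathcal I$,

$$\operatorname{dist}(-\nabla f(x^*),C_I)\le\varepsilon\quad\Longrightarrow\quad\Lambda_I\ne\emptyset. \tag{13}$$

Let $D$ be a closed ball centered at $x^*$ such that $f$ has a Lipschitz constant $\ell$ on $D$, the inequality in (EB) holds on $D$, and $f\ge f(x^*)$ on $D\cap\mathcal F$.

Suppose that for some $\rho>U$ there are $x^k\to x^*$ with $P(x^k,\rho)<f(x^*)$. For large $k$, $x^k$ is infeasible and has a nearest feasible point $q^k$ in $D$. Let $p^k$ minimize $f_k(x)=f(x)+\varepsilon\|x-x^k\|_2$ over $D\cap\mathcal F$. Then

$$f(x^*)+\varepsilon\|p^k-x^k\|_2\le f_k(p^k)\le f_k(q^k)\le f(x^k)+(\ell+\varepsilon)\gamma\varphi(x^k).$$

Since $f(x^k)<f(x^*)$, we obtain

$$\|p^k-x^k\|_2\le(1+\ell/\varepsilon)\gamma\,\varphi(x^k). \tag{14}$$

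In particular $p^k\to x^*$, so $p^k$ is interior to $D$ for large $k$. As $p^k\ne x^k$, the function $f_k$ is $C^1$ near $p^k$. By Proposition 2.4, $p^k$ is a local minimizer of $f_k+(\ell+\varepsilon)\gamma\varphi$. Theorem 3.2(i), applied to $f_k$ at $p^k$, gives a Lagrange multiplier of dual norm at most $\kappa(\ell+\varepsilon)\gamma$.

Pass to a subsequence along which these multipliers converge and $J(p^k)$ is a fixed set $I$. Then $I\in\mathcal I$. Since $\|\nabla f_k(p^k)-\nabla f(p^k)\|_2=\varepsilon$, taking limits in the multiplier equations yields $\operatorname{dist}(-\nabla f(x^*),C_I)\le\varepsilon$. By (13), $\Lambda_I\ne\emptyset$.

Consider the Lagrangian $\mathcal L=f+(\lambda^I)^Th+(\mu^I)^Tg$. It satisfies $\nabla\mathcal L(x^*)=0$ and $\mathcal L(p^k)=f(p^k)\ge f(x^*)$. The mean value theorem and (14) give $\mathcal L(x^k)\ge f(x^*)-o(\varphi(x^k))$. Also $\mathcal L\le f+U\varphi$, because $\mu^I\ge0$ and $\|\lambda^I,\mu^I\|'\le U$. Therefore

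$$P(x^k,\rho)\ge f(x^*)+(\rho-U)\varphi(x^k)-o(\varphi(x^k))>f(x^*)$$

for large $k$, a contradiction.

(ii) Choose $I\in\mathcal I$ with $\Lambda_I\neq\emptyset$ and $\|\lambda^I,\mu^I\|'=U$, and feasible points $p^k\to x^*$ with $J(p^k)=I$. Put $\sigma^k=-g(p^k)$. Its components are zero on $I$ and positive elsewhere. The set

$$\Lambda^r=\{(\lambda,\mu)\in\Lambda\mid\|\lambda,\mu\|'\le r\}$$

is nonempty and compact. Let $(\lambda^k,\mu^k)$ minimize $\mu^T\sigma^k$ over $\Lambda^r$. Along a subsequence, $(\lambda^k,\mu^k)\to(\bar\lambda,\bar\mu)\in\Lambda^r$. Define $\tilde f$ with this limit.

By (4), $\nabla\tilde f(x^*)=\nabla f(x^*)$, so the new problem has the same set $\Lambda$. Moreover $\tilde f(x^*)=0$ and $\tilde f+r\varphi\ge0$. Thus $x^*$ minimizes $\tilde f$ over $\mathcal F$, and the least penalty parameter of $\tilde f$ is at most $r$.

Suppose that it is smaller than $r$. By Theorem 3.2(i), for each slack pair $(\alpha,s)$ of the new problem there is $(\lambda,\mu)\in\Lambda$ with

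$$\mu^Ts\le\alpha,\qquad\|\lambda,\mu\|'<r. \tag{15}$$

Assume first that $\bar\mu_j=0$ for all $j\notin I$, so that $\tilde f(p^k)=0$. Choose positive $t_k\to0$ with $\sigma_j^k/t_k\to\infty$ for all $j\notin I$. For the resulting slack pair, (15) gives an element of $\Lambda_I$ of dual norm less than $r\le U$. This contradicts the choice of $I$.

In the remaining case, $t_k=\bar\mu^T\sigma^k=\tilde f(p^k)$ is positive and tends to zero. Along a subsequence, $p^k$ and $t_k$ generate a slack pair $(1,s)$. Take $(\lambda,\mu)$ as in (15). Since $\mu_j=0$ for $j\notin J_s$, we have $\mu^T\sigma^k/t_k\to\mu^Ts\le1$. For some small $\theta\in(0,1)$, the vector $(1-\theta)(\lambda,\mu)+\theta(\lambda^I,\mu^I)$ belongs to $\Lambda^r$. As $(\mu^I)^T\sigma^k=0$, the choice of $\mu^k$ gives $(\mu^k)^T\sigma^k\le(1-\theta)\mu^T\sigma^k$. Hence

$$\limsup_k\ (\mu^k)^T\sigma^k/t_k\le1-\theta .$$

On the other hand, $\mu^k\ge0$ and $\mu^k\to\bar\mu$ imply $\mu^k\ge(1-\theta/2)\bar\mu$ for large $k$. Then $(\mu^k)^T\sigma^k/t_k\ge1-\theta/2$, again a contradiction. This proves (ii).

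The last assertion follows from (i), (ii) and the bound $\rho^*\ge M\ge L$ of Theorem 3.2. $\square$

Thus, under (EB) and with $\kappa=1$, every upper bound on $\rho^*$ that depends only on the constraints and on $\nabla f(x^*)$ is at least $U$. This applies to the supremum of the dual norms of the multipliers, and to the bound $\gamma\|\nabla f(x^*)\|_2$ that follows from Proposition 2.4. Under the same assumptions, the equality $\rho^*=L$ of convex programming holds for all objectives with the given gradient precisely when $L=U$. This is the case if the multiplier is unique, or if there are no inequality constraints.
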